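\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\providecommand{\bo}{\mathbf}
\providecommand{\bs}{\boldsymbol}
\newcommand{\Th}{\bs\Theta}
\newcommand{\hTh}{\hat{\bs\Theta}}
\newcommand{\tTh}{\tilde{\bs\Theta}}
\newcommand{\Om}{\bs\Omega}
\newcommand{\Si}{\bs\Sigma}
\newcommand{\De}{\bs\Delta}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\scale}{scale}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Robust precision matrix estimation with a dimension-free breakdown guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

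\begin{abstract}
Sparse precision matrices are commonly estimated by the graphical lasso.
\"Ollerer and Croux proved that a robust input matrix gives this estimator a
breakdown point of 50\% under cellwise contamination. Their bounds diverge when
the dimension grows or the penalty vanishes. We consider a uniform breakdown
point, which asks for bounds free of dimension and sample size. With a vanishing
penalty, the uniform breakdown point of their estimator is zero, even in the
independent contamination model. In this paper, we raise it to 50\% in that model
by a data-driven shrinkage step. The clean data are normal, and the outlying
values may be arbitrarily dependent. The step preserves the estimated graph and
the finite-sample breakdown point. On clean sparse models it leaves an accurate
estimate unchanged. We also determine, up to a constant, the correlation strength
at which uniform robustness and consistency become compatible for moderately
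growing degrees. It is $(\log n)^{-1/2}$. At smaller orders, every consistent
estimator has uniform breakdown point zero.
\end{abstract}

\section{Introduction}

Graphical models, Mahalanobis distances and discriminant rules all require the
inverse $\Th=\Si^{-1}$ of a $p\times p$ covariance matrix. If $p$ is large
compared to the sample size $n$, an estimate of $\Th$ has to be regularized. Two
standard choices are the graphical lasso (GLASSO) \citep{Friedman} and constrained
$L_1$-minimization (CLIME) \citep{Cai}. Both read the data through the sample
covariance matrix, so one bad cell can ruin them.

With many variables, bad cells may occur in almost every row. In the independent
contamination model of \citet{Alqallaf}, the rows of the data matrix $\bo X$ are
independent copies of
\begin{align}\label{eq:model}
\bo x=(\bo I_p-\bo B)\bo y+\bo B\bo z,\qquad \bo B=\diag(B_1,\ldots,B_p).
\end{align}
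Here $\bo y\sim\mathcal N(\bs\mu,\Si)$ with $\Si\succ0$, the $B_j$ are Bernoulli
variables with means $\epsilon_j$, and $\bo y,\bo z,B_1,\ldots,B_p$ are
independent. The law of $\bo z$ is arbitrary, including the dependence among its
coordinates. We speak of level $\epsilon$ if all $\epsilon_j\le\epsilon$, and
write $\bo Y$ for the matrix of clean rows.

Several breakdown results are available for cellwise outliers.
\citet[Theorem 5.2]{OC} insert a positive semidefinite robust covariance matrix
$\bo S$ into the GLASSO, as do \citet{Tarr}, and prove that the finite-sample
breakdown point is at least the explosion breakdown point of $\bo S$. This gives
50\% for inputs based on pairwise correlations. \citet{Loh} obtain 50\% without a
penalty on the diagonal, and \citet{Lafit} obtain it for a Winsorized input. For
added rows, \citet{Nikai} compute the breakdown points of the $\gamma$-lasso and
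of a shrunken version of it. All these results keep $n$, $p$ and the penalty fixed.

Less is known about bounds that remain finite as these quantities vary.
\citet{Loh} prove entrywise error bounds of order $\epsilon+\sqrt{\log p/n}$ in
model (\ref{eq:model}). They require a small $\epsilon$, a sparse model, and a
penalty chosen according to $\epsilon$. Closer to 50\%, the breakdown theorem
bounds the largest eigenvalue only through the penalty, which has to vanish for
consistency. Its bound on the inverse of the smallest eigenvalue grows with $p$.
Truncating the eigenvalues at prescribed levels does not resolve this. Fixed
levels destroy consistency at models beyond them, and diverging levels give
diverging bounds.

In this paper, we prove a breakdown theorem whose bounds are free of $n$ and $p$
and survive a vanishing penalty, at every level $\epsilon<1/2$ of model
(\ref{eq:model}). The estimator is given neither $\epsilon$ nor any information
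on $\Si$. It also retains the distribution-free guarantee of \citet{OC}, with
equality. The main tool is an \emph{upper} confidence bound for $\epsilon_j$.
From one variable alone, no useful bound of this kind exists, since $z_j$ may have
the law of $y_j$. A single correlated partner suffices, because a replaced cell
cannot follow a clean cell of its partner into the tails. We show that the
correlation strength needed by this argument is, in order of magnitude, needed by
every estimator.

Section~\ref{sec:initial} recalls the robust GLASSO, and Section~\ref{sec:def}
defines the new estimator. Section~\ref{sec:rho} deals with the penalty. The
breakdown theorem is proved in Section~\ref{sec:BP} and the impossibility results
in Section~\ref{sec:limits}. Section~\ref{sec:app} gives applications, and
Section~\ref{sec:concl} summarizes.

\section{High-dimensional precision matrix estimation from a robust input}
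\label{sec:initial}

Throughout, $n\ge3$ and $p\ge2$. Eigenvalues are ordered as
$\lambda_1\ge\ldots\ge\lambda_p$, and $\|\bo A\|$ is the largest absolute row sum
of $\bo A$. Vector norms are written $|\bo v|_1$ and $|\bo v|_\infty$, and
$|\bo v|$ is the vector of absolute values. The correlation matrix of $\bo y$ is
$\bo R$, and $\Om=\bo R^{-1}$.

For $\bo S=(s_{jk})\succeq0$ and $\rho>0$, the robust GLASSO is
\begin{align*}
\tTh_{\bo S}=\argmax_{\Th\succ0}\ \log\det\Th-\tr(\bo S\Th)
-\rho\sum_{j,k}|\theta_{jk}|.
\end{align*}
The correlation based estimators of \citet{OC} take
$s_{jk}=\scale(\bo x^j)\scale(\bo x^k)r(\bo x^j,\bo x^k)$, where $\bo x^j$ is the
$j$th column and $r$ is the Gaussian rank, Spearman or quadrant correlation. By
$\scale$ we always mean the median absolute deviation (MAD) or the $Q_n$ of
\citet{RC}, normalized for consistency at the normal law. Up to that
normalization, $Q_n$ is the order statistic of rank
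$\binom{\lfloor n/2\rfloor+1}{2}$ among the pairwise distances.

The maximizer exists and satisfies \citep{Banerjee}
\begin{align}\label{eq:kkt}
\tTh_{\bo S}^{-1}=\bo S+\rho\bo Z,\qquad |Z_{jk}|\le1,\qquad
Z_{jk}(\tTh_{\bo S})_{jk}=|(\tTh_{\bo S})_{jk}|.
\end{align}
In particular, the diagonal elements of $\tTh_{\bo S}^{-1}$ are $s_{jj}+\rho$.

\section{Uniformly robust, sparse precision matrix estimators}
\label{sec:def}

We allow an estimate to be only as ill-conditioned as the data can justify. To
this end we construct lower confidence bounds for $\|\bo R\|$ and $\|\Om\|$, in
the spirit of the one-sided inference of \citet{Donoho}. Sampling error is
measured by
\begin{align*}
\eta=16\sqrt{\log(np)/n}.
\end{align*}

\subsection{Upper bounds for the contamination probabilities}

Let $P_j$ and $P_{jk}$ be the laws of $x_j$ and $(x_j,x_k)$, with empirical
versions $\hat P_j$ and $\hat P_{jk}$. The clean part of $P_j$ is
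$q_j(I)=\PP[B_j=0,\,y_j\in I]$. If exactly one of two cells in a row is replaced,
their values are independent. Keeping only these two cases gives, for $j\ne k$,
\begin{align}\label{eq:key}
\{P_j(I)-q_j(I)\}q_k(J)+q_j(I)\{P_k(J)-q_k(J)\}\le P_{jk}(I\times J).
\end{align}

Consider measures $q=(1-\kappa)G$ and $q'=(1-\kappa')G'$, where
$\kappa,\kappa'\in[0,1/2]$ and $G,G'$ are nondegenerate univariate normal laws.
Call $(q,q')$ \emph{admissible} for $(j,k)$ if, for all intervals $I$ and $J$,
bounded or not,
\begin{gather*}
q(I)\le\hat P_j(I)+\eta,\qquad q'(J)\le\hat P_k(J)+\eta,\\
\{\hat P_j(I)-q(I)\}q'(J)+q(I)\{\hat P_k(J)-q'(J)\}
\le\hat P_{jk}(I\times J)+3\eta.
\end{gather*}
With $\sup\emptyset=0$, our bound for $\epsilon_j$ is
\begin{align}\label{eq:u}
u_j=\min_{k\ne j}\ \sup\{\kappa:\ (q,q')\text{ is admissible for }(j,k)\}
\in[0,1/2].
\end{align}
Each supremum involves six parameters, whatever the value of $p$. Correlated
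pairs are also used by \citet{DDC}, there to flag individual cells.

\subsection{Norm bounds based on pairwise correlations}

For $j\neq k$, Kendall's correlation is
\begin{align*}
\hat\tau_{jk}=\binom n2^{-1}\sum_{i<i'}\sign(x_{ij}-x_{i'j})\sign(x_{ik}-x_{i'k}).
\end{align*}
As in \citet{Loh}, let $\hat{\bo R}$ have unit diagonal and off-diagonal elements
$\sin(\pi\hat\tau_{jk}/2)$. Define tolerances by $T_{jj}=0$ and
\begin{align*}
h_{jk}=4u_ju_k+\eta,\qquad
T_{jk}=81\{(u_j+u_k)|\hat\tau_{jk}|+h_{jk}\}\qquad(j\ne k).
\end{align*}
The lower bounds for $\|\bo R\|$ and $\|\Om\|$ are
\begin{align}\label{eq:LK}
L_0=1+\max_j\sum_{k\ne j}(|\hat\tau_{jk}|-h_{jk})_+,\qquad
K_0=\max_{\bo v\ne\bo 0}
\frac{|\bo v|_\infty}{|\hat{\bo R}\bo v|_\infty+\big|\bo T|\bo v|\big|_\infty}.
\end{align}
Computing $K_0$ takes $p$ linear programs, as for CLIME: fix $v_j=1$ and minimize
the denominator. Let $L$ and $K$ be the points of $[1,\log n]$ nearest to $L_0$
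and $K_0$.

\subsection{Uniformly robust precision matrix estimation}

Let $\tTh\succ0$ be any initial estimator, for instance $\tTh_{\bo S}$, and let
$\De$ be the diagonal part of $\tTh^{-1}$. We propose
\begin{align}\label{eq:est}
\hTh=(1-\alpha)\tTh+\alpha\De^{-1},
\end{align}
where $\alpha\in[0,1]$ is the smallest value for which
\begin{align}\label{eq:window}
(8L)^{-1}\De^{-1}\preceq\hTh\preceq8K\De^{-1}.
\end{align}
Both inequalities are strict at $\alpha=1$, so $\alpha<1$. Hence $\hTh$ and $\tTh$
always have the same graph. As $L$ and $K$ are unchanged by rescaling the columns,
$\hTh$ is scale equivariant whenever $\tTh$ is.

Linear shrinkage is due to \citet{Ledoit}, and \citet{Choi} use it to repair
eigenvalues while keeping the support. \citet{Won} constrain the condition number
directly. The new element in (\ref{eq:window}) is the choice of $L$ and $K$.

\section{Choice of the regularization parameter $\rho$}
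\label{sec:rho}

For uniform robustness we ask only that, for some constant $c$,
\begin{align}\label{eq:scale}
\Delta_{jj}=\scale(\bo x^j)^2+\rho,\qquad
0\le\rho\le c\,\{1+\max_k\scale(\bo x^k)^2\}.
\end{align}
By (\ref{eq:kkt}), the correlation based estimators have this form. Any other
initial estimator has it after its rows and columns are rescaled.

The value of $\rho$ may depend on the data in any way. The grid recommended by
\citet{OC} satisfies (\ref{eq:scale}) with $c=2$. Their breakdown theorem treats a
fixed $\rho$, and they note that cross validation may itself be misled by
outliers. Part (b) of Theorem~\ref{thm:main} holds whichever grid point is selected.

\section{Breakdown point}
\label{sec:BP}

We use the discrepancy of \citet{OC},
\begin{align*}
D(\bo A,\bo A')=\max\{|\lambda_1(\bo A)-\lambda_1(\bo A')|,\
|\lambda_p(\bo A)^{-1}-\lambda_p(\bo A')^{-1}|\}.
\end{align*}
Let $\bo X^m$ range over the matrices that differ from $\bo X$ in at most $m$
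cells per column. The \emph{finite-sample breakdown point}
$\epsilon_n(\hTh,\bo X)$ is the least $m/n$ for which
$D(\hTh(\bo X),\hTh(\bo X^m))$ is unbounded. The \emph{explosion breakdown point}
$\epsilon_n^+(\bo S,\bo X)$ is the least $m/n$ for which
$\lambda_1(\bo S(\bo X^m))$ is unbounded.

For $M\ge1$, let $\cG(M)$ consist of the covariance matrices, of any dimension, with
\begin{align*}
M^{-1}\le\Sigma_{jj}\le M\ \text{ for all } j,\qquad
\|\bo R\|\le M,\qquad\|\Om\|\le M.
\end{align*}
Such row sum bounds are customary in the theory of the GLASSO and CLIME
\citep{Ravikumar,Cai}. An estimator \emph{tolerates} level $\epsilon$ if for each
$M$ there is a finite $C$ such that
\begin{align*}
\sup\ \PP\big[D(\hTh(\bo Y),\hTh(\bo X))>C\big]\to0\qquad(n\to\infty).
\end{align*}
The supremum runs over all models (\ref{eq:model}) of level $\epsilon$ with
$\Si\in\cG(M)$ and, for definiteness, $\log p\le\sqrt n$. The \emph{uniform
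breakdown point} $\epsilon^*(\hTh)$ is the supremum of the tolerated levels.

A constant estimator tolerates every level, so we also need a statement on
accuracy. For $d\ge2$ and $0\le r<1$, call $\Si$ \emph{$(d,r)$-sparse} if each row
of $\Th$ has at most $d$ nonzero elements, and each $y_j$ either is independent of
all other variables or satisfies $\max_{k\ne j}|R_{jk}|\ge r$. The second
requirement concerns only the strongest correlation of a variable, and it is void
for $r=0$.

The proofs rely on the following known facts.

\begin{lemma}\label{lem:facts}
\begin{enumerate}[label=(\alph*)]
\item For independent, identically distributed rows, and with the supremum taken
over intervals,
$\PP[\sup_{I,J}|(\hat P_{jk}-P_{jk})(I\times J)|>\eta]\le8n^4e^{-n\eta^2/32}$.
\item In the same setting,
$\PP[|\hat\tau_{jk}-\EE\hat\tau_{jk}|>\eta]\le2e^{-\lfloor n/2\rfloor\eta^2/2}$.
\item A normal pair $(U,V)$ with correlation $r$ has Kendall correlation
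$(2/\pi)\arcsin r$. If $f$ and $g$ are nondecreasing with values in $[-1,1]$, the
covariance of $f(U)$ and $g(V)$ lies between $0$ and $r$.
\item A law $P$ and a product law $Q$ on $\mathbb R^k$ can be coupled so that the
expected number of differing coordinates is at most $\{k\,KL(P\|Q)/2\}^{1/2}$,
where $KL$ is the Kullback--Leibler divergence.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) \citet[Theorem 12.5]{Devroye}, as rectangles cut at most $n^4$ subsets out of
$n$ points. (b) \citet{Hoeffding}. (c) \citet{Kruskal} for the formula,
\citet{Lehmann} for the sign and \citet{Gebelein} for the size. (d) \citet{Marton}.
\end{proof}

Let $\cE$ be the event that the deviations in (a) and (b) are at most $\eta$ for
all $j\ne k$. A union bound gives $\PP[\cE]\ge1-(np)^{-2}$. We can now state the
main result.

\begin{theorem}\label{thm:main}
The estimator $\hTh$ of (\ref{eq:est}) has the following properties.
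\begin{enumerate}[label=(\alph*)]
\item Let $\tTh=\tTh_{\bo S}$, with $\bo S\succeq0$ and fixed $\rho>0$. For every
data matrix,
\begin{align*}
\epsilon_n(\hTh,\bo X)=\epsilon_n(\tTh_{\bo S},\bo X)=\epsilon_n^+(\bo S,\bo X),
\end{align*}
and
\begin{align*}
\lambda_1(\hTh)\le\frac{8\log n}{\min_js_{jj}+\rho},\qquad
\lambda_p(\hTh)^{-1}\le8(\max_js_{jj}+\rho)\log n.
\end{align*}
\item Assume model (\ref{eq:model}) with level $\epsilon<1/2$. On $\cE$, for every
initial estimator,
\begin{align}\label{eq:sandwich}
(8\|\bo R\|)^{-1}\De^{-1}\preceq\hTh\preceq8\|\Om\|\,\De^{-1}.
\end{align}
If (\ref{eq:scale}) holds, $\Si\in\cG(M)$ and $\eta\le(1-2\epsilon)/16$, then
\begin{align*}
\PP\big[D(\hTh(\bo Y),\hTh(\bo X))\le CM^2\big]\ge1-2(np)^{-2},
\end{align*}
where $C$ depends only on $\epsilon$ and $c$. In particular, (\ref{eq:scale})
implies $\epsilon^*(\hTh)\ge1/2$.
\item Assume model (\ref{eq:model}) with level $\epsilon$ and a $(d,r)$-sparse
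$\Si\in\cG(M)$. Put $\gamma=1/(400M^3)$ and $r_0=\max\{r,\gamma/d\}$, and suppose
\begin{align}\label{eq:cond}
\log\frac1{\epsilon+\eta}\ \ge\
\max\Big\{\frac{72}{r_0^2},\ \frac{\log d}{\gamma r_0}\Big\}.
\end{align}
Then, on $\cE$, we have $\hTh=\tTh$ whenever $\Th/2\preceq\tTh\preceq2\Th$.
\end{enumerate}
\end{theorem}

Part (b) needs no bound on the degree and no incoherence condition. Part (c)
passes error bounds for an accurate initial estimator on to $\hTh$, with the same
constants. For bounded degree, condition (\ref{eq:cond}) holds with $r=0$ as soon
as $\epsilon+\eta$ is below a constant depending on $d$ and $M$.

\begin{proof}
(a) Write $s^*=\max_js_{jj}$, so that $s^*\le\lambda_1(\bo S)\le ps^*$.
Multiplying (\ref{eq:kkt}) by $\tTh_{\bo S}$ and taking traces gives the bound
$\lambda_1(\tTh_{\bo S})\le p/\rho$ of \citet{Banerjee}. The diagonal of
(\ref{eq:kkt}), also used by \citet{Nikai} for the classical GLASSO, gives
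\begin{align*}
s^*+\rho\le\lambda_p(\tTh_{\bo S})^{-1}\le p(s^*+\rho).
\end{align*}
Since $\Delta_{jj}=s_{jj}+\rho$ and $L,K\le\log n$, (\ref{eq:window}) yields the
two stated bounds, and also $\lambda_p(\hTh)^{-1}\ge(s^*+\rho)/(8\log n)$. Thus
each of the three estimators breaks down exactly when $s^*$ is unbounded.

The other parts use Propositions~\ref{prop:valid}--\ref{prop:scale}, which are
proved below.

(b) Proposition~\ref{prop:valid} and (\ref{eq:window}) give (\ref{eq:sandwich}).
By Proposition~\ref{prop:scale} and (\ref{eq:scale}), on $\cE$ we have
$c_\epsilon/M\le\Delta_{jj}\le(1+2c)M/c_\epsilon$. Therefore
\begin{align}\label{eq:eig}
\max\{\lambda_1(\hTh),\lambda_p(\hTh)^{-1}\}\le8(1+2c)M^2/c_\epsilon .
\end{align}
The clean sample also follows a model of level $\epsilon$. Hence (\ref{eq:eig})
holds for both $\bo X$ and $\bo Y$ with probability at least $1-2(np)^{-2}$, and
then $D$ obeys the same bound. Finally, $\eta\to0$ uniformly over
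$\log p\le\sqrt n$.

(c) Let $\bo V$ be the diagonal part of $\Si$. The assumption on $\tTh$ implies
$\bo V/2\preceq\De\preceq2\bo V$. Moreover
$\lambda_1(\bo R)^{-1}\bo V^{-1}\preceq\Th\preceq\lambda_1(\Om)\bo V^{-1}$. So
\begin{align*}
\{4\lambda_1(\bo R)\}^{-1}\De^{-1}\preceq\tTh\preceq4\lambda_1(\Om)\De^{-1}.
\end{align*}
By Proposition~\ref{prop:tight}, (\ref{eq:window}) holds with $\alpha=0$.
\end{proof}

It remains to study the ingredients of the estimator. All four propositions refer
to model (\ref{eq:model}) with level $\epsilon<1/2$. The first shows that $u_j$ is
always valid, and small for a variable with a correlated partner.

\begin{proposition}\label{prop:u}
Let $\delta=\epsilon+\eta$. On $\cE$, we have $u_j\ge\epsilon_j$ for all $j$. If
in addition $|R_{jk}|\ge r>0$ for some $k\ne j$ and $r^2\log(1/\delta)\ge72$, then
$u_j\le2000\,\delta^{r/8}$.
\end{proposition}

\begin{proof}
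By (\ref{eq:key}), the true pair $(q_j,q_k)$ is admissible on $\cE$. This proves
the first claim.

For the second, we may apply affine maps to the two variables, so that $y_j,y_k$
are standard normal and $R_{jk}\ge r$. Let $N$ be the standard normal law, with
density $\phi$ and upper tail $\bar\Phi$, and let $N_2$ be the law of $(y_j,y_k)$.
Define $t>0$ by $\delta=e^{-8t^2}$. Then $t\ge rt\ge3$. Put $J=(t,\infty)$ and
$I_i=[-it-1,-it]$ for $i=1,2,3$. We have
\begin{align}\label{eq:mass}
N(I_i)N(J)\ge\phi(3t+1)\phi(t+1)\ge e^{-7t^2}.
\end{align}

Let $(q,q')$ be admissible. On intervals, $\hat P_j$ and $\hat P_k$ are within
$\delta$ of $N$. On rectangles, $\hat P_{jk}$ is within $\eta+2\epsilon$ of $N_2$.
Thus $q$ and $q'$ exceed $N$ by at most $2\delta$ on intervals, and for every
interval $I$
\begin{align*}
\{N(I)-q(I)\}q'(J)+q(I)\{N(J)-q'(J)\}\le N_2(I\times J)+6\delta .
\end{align*}
Each term on the left is at least $-2\delta$. Consequently,
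\begin{align}\label{eq:each}
\max\big[\{N(I)-q(I)\}q'(J),\ q(I)\{N(J)-q'(J)\}\big]\le N_2(I\times J)+8\delta .
\end{align}

First take $I=(-\infty,1]$. Then $q(I)\ge1/2-\bar\Phi(1)-2\delta\ge1/4$. Given
$y_k=v>t$, the mean of $y_j$ is at least $3$, so
$N_2(I\times J)\le\bar\Phi(2)N(J)\le N(J)/16$. By (\ref{eq:mass}), also
$8\delta\le N(J)/16$. The second term of (\ref{eq:each}) gives $q'(J)\ge N(J)/2$.

Next take $I=I_i$. For $v\le-t$,
\begin{align*}
\PP[y_k>t\mid y_j=v]\le\bar\Phi(t+rt)\le e^{-rt^2}N(J).
\end{align*}
The first term of (\ref{eq:each}) now gives
$-2\delta\le N(I_i)-q(I_i)\le2e^{-rt^2}N(I_i)+16\delta/N(J)$. With (\ref{eq:mass}),
\begin{align*}
|q(I_i)/N(I_i)-1|\le\theta:=18e^{-rt^2}<1/2 .
\end{align*}

The function $\ell=\log(dq/dN)$ is a polynomial of degree at most two. By the mean
value theorem there are $v_i\in I_i$ with $|\ell(v_i)|\le2\theta$. These points
are at least $2t/3$ apart. For $U\sim N$ and $i\ne i'$,
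\begin{align*}
0\le\EE(U-v_i)(U-v_{i'})=1+v_iv_{i'}\le1+(3t+1)(2t+1)\le8t^2.
\end{align*}
Lagrange interpolation at $v_1,v_2,v_3$ yields
$|\EE\ell(U)|\le3\cdot2\theta\cdot8t^2/(2t/3)^2=108\,\theta$. The total mass of
$q$ is $1-\kappa=\EE e^{\ell(U)}\ge1+\EE\ell(U)$. Hence
$\kappa\le1944\,e^{-rt^2}=1944\,\delta^{r/8}$.
\end{proof}

\begin{proposition}\label{prop:valid}
On $\cE$, we have $|\hat R_{jk}-R_{jk}|\le T_{jk}$ for all $j,k$. Furthermore,
$L_0,L\le\|\bo R\|$ and $K_0,K\le\|\Om\|$.
\end{proposition}

\begin{proof}
Fix $j\ne k$ and take two independent rows $\bo x,\bo x'$. Call a variable intact
if it is replaced in neither row. Let $w_0,w_1,w_2$ be the probabilities that
both, exactly one, or none of $j,k$ are intact. Then
\begin{align*}
w_0\ge1/16,\qquad1-w_0\le2(\epsilon_j+\epsilon_k),\qquad w_2\le4\epsilon_j\epsilon_k .
\end{align*}
Consider the mean of $\sign(x_j-x_j')\sign(x_k-x_k')$ given the four replacement
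indicators. If both variables are intact, it is $\tau^0=(2/\pi)\arcsin R_{jk}$.
This number lies between $2R_{jk}/\pi$ and $R_{jk}$. Suppose that only $j$ is
intact. If both cells of $k$ are replaced, the mean is zero. If one is replaced,
it is $\EE f(y_j)g(y_k)$, with $f(a)=\EE\sign(a-y_j')$ and
$g(a)=\EE\sign(a-z_k')$. As $\EE f(y_j)=0$, Lemma~\ref{lem:facts}(c) places it
between $0$ and $R_{jk}$. The same applies if only $k$ is intact.

So $\EE\hat\tau_{jk}$ is within $w_2$ of $\tau'=w_0\tau^0+w_1\xi$, for some $\xi$
between $0$ and $R_{jk}$. Using $u_j\ge\epsilon_j$, we get on $\cE$
\begin{align}\label{eq:tau}
|\hat\tau_{jk}-\tau'|\le h_{jk},\qquad
\frac{|R_{jk}|}{8\pi}\le|\tau'|\le|R_{jk}|,\qquad
|\tau'-\tau^0|\le2(u_j+u_k)|R_{jk}|.
\end{align}
In particular $|\hat\tau_{jk}|-h_{jk}\le|R_{jk}|$, which gives $L_0\le\|\bo R\|$.
Since $u_j+u_k\le1$ and $\pi/2+8\pi^2<81$,
\begin{align*}
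|\hat R_{jk}-R_{jk}|\le\frac\pi2|\hat\tau_{jk}-\tau^0|
\le\frac\pi2h_{jk}+8\pi^2(u_j+u_k)(|\hat\tau_{jk}|+h_{jk})\le T_{jk}.
\end{align*}
It follows that
$|\bo v|_\infty\le\|\Om\|\,|\bo R\bo v|_\infty
\le\|\Om\|(|\hat{\bo R}\bo v|_\infty+|\bo T|\bo v||_\infty)$,
so $K_0\le\|\Om\|$. Both norms are at least one, so the bounds extend to $L$ and $K$.
\end{proof}

The bounds $u_j$ need not be small for weakly correlated variables. The next proof
shows that such variables hardly affect the extreme eigenvalues.

\begin{proposition}\label{prop:tight}
Under the assumptions of Theorem~\ref{thm:main}(c), on $\cE$ we have
$\lambda_1(\bo R)\le2L$ and $\lambda_1(\Om)\le2K$.
\end{proposition}

\begin{proof}
As $\eta\ge n^{-1/2}$, condition (\ref{eq:cond}) implies $\log n\ge M$. By
Proposition~\ref{prop:valid}, $L=L_0$ and $K\ge K_0$. Let
$A=\{j:\max_{k\ne j}|R_{jk}|\ge r_0\}$ and let $W$ be its complement. Put
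$m=\lceil20M^3\rceil$ and $\bar u=2000(\epsilon+\eta)^{r_0/8}$. Then
$\eta\le\bar u\le2000\,d^{-50M^3}$ by (\ref{eq:cond}). Together with $d\ge2$ and
Proposition~\ref{prop:u}, this gives
\begin{align}\label{eq:small}
\bar u\,d^m\le\frac1{20000M^2},\qquad u_k\le\bar u,\qquad h_{jk}\le3\bar u
\qquad(k\in A,\ j\ne k).
\end{align}

We first remove $W$. For $j\in W$, sparsity gives
$|\bo R\bo e_j-\bo e_j|_\infty\le\gamma/d$, where $\bo e_j$ is the $j$th unit
vector. The vector $\Om\bo e_j-\bo e_j=-\Om(\bo R\bo e_j-\bo e_j)$ has at most $d$
nonzero elements, each of size at most $M\gamma/d$. Hence
\begin{align}\label{eq:weak}
|\Om\bo e_j-\bo e_j|_1\le M\gamma,\qquad|\bo R\bo e_j-\bo e_j|_1\le M^2\gamma
\qquad(j\in W).
\end{align}
For $\bo F\in\{\bo R,\Om\}$, the spectral norm of the block $\bo F_{WA}$ is at most
$(\|\bo F_{WA}\|\|\bo F_{AW}\|)^{1/2}\le(M^3\gamma)^{1/2}=1/20$. Therefore
\begin{align*}
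\lambda_1(\bo F)\le\max\{\|\bo F_{AA}\|,\ 1+1/400\}+1/20 .
\end{align*}
Since $L,K\ge1$, it suffices to show $\|\bo R_{AA}\|\le1.8L$ and
$\|\Om_{AA}\|\le1.8K$ for nonempty $A$.

For the first inequality we need a weak form of the decay of inverses of sparse
matrices \citep[cf.][]{Demko}. Fix $j\in A$ and let $\bo c=\bo R\bo e_j$. Measure
distance from $j$ in the graph of $\Om$. Let $a_i$ be the sum of $|c_k|$ over the
vertices at distance $i$. Let $\bo c^{(i)}$ be $\bo c$ with the elements at
distance at most $i$ set to zero. At vertices within distance $i$, the vector
$\Om\bo c^{(i)}$ involves only elements of $\bo c$ at distance $i+1$. At the other
vertices it equals $-\Om(\bo c-\bo c^{(i)})$, which involves only elements at
distance $i$. Thus
\begin{align*}
|\bo c^{(m)}|_1\le|\bo c^{(i)}|_1\le M|\Om\bo c^{(i)}|_1\le M^2(a_i+a_{i+1})
\qquad(0\le i<m).
\end{align*}
Averaging over $i$ gives $|\bo c^{(m)}|_1\le2M^3/m\le0.1$. At most $d^m$ vertices
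lie within distance $m$. For $k\in A\setminus\{j\}$, (\ref{eq:tau}) and
(\ref{eq:small}) give $|\hat\tau_{jk}|-h_{jk}\ge(2/\pi)|R_{jk}|-10\bar u$. So
\begin{align*}
\sum_{k\in A}|R_{jk}|\le1+\frac\pi2(L-1)+5\pi\bar ud^m+0.1\le1.8L .
\end{align*}

For the second inequality, let row $j\in A$ attain $\|\Om_{AA}\|$. Put
$s_k=\sign\Omega_{jk}$ for $k\in A$ and $s_k=0$ otherwise. Split
$\Om\bo s=\bo v+\bo v'$ into its parts on $A$ and on $W$. Then
$|\bo v|_\infty=\|\Om_{AA}\|\le M$ and $|\bo v|_1\le Md$. By (\ref{eq:weak}),
$|\bo v'|_\infty\le M\gamma$, so
$|\bo R\bo v|_\infty=|\bo s-\bo R\bo v'|_\infty\le1+1/400$. For $k\in A$ and
$i\ne k$, (\ref{eq:tau}) and (\ref{eq:small}) give
\begin{align*}
T_{ik}\le81(u_i+u_k)|R_{ik}|+486\bar u .
\end{align*}
If $i\in A$ we use $u_i+u_k\le2\bar u$. If $i\in W$ we use $u_i+u_k\le1$ and
(\ref{eq:weak}). This yields
\begin{align*}
\big|\bo T|\bo v|\big|_\infty\le81M\max\{2\bar uM,\ M^2\gamma\}+486\bar uMd\le1/4 .
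\end{align*}
By Proposition~\ref{prop:valid}, the denominator in (\ref{eq:LK}) is at most
$|\bo R\bo v|_\infty+1/2\le1.8$. Hence $K\ge\|\Om_{AA}\|/1.8$.
\end{proof}

Finally, we give a uniform version of the well-known robustness of the two scales.

\begin{proposition}\label{prop:scale}
There is a $c_\epsilon\in(0,1]$ such that, if $\eta\le(1-2\epsilon)/16$, then on
$\cE$ we have $c_\epsilon\le\scale(\bo x^j)^2/\Sigma_{jj}\le1/c_\epsilon$ for all $j$.
\end{proposition}

\begin{proof}
Standardize $y_j$, omit the normalizing constants, and put
$\beta=(1-2\epsilon)/16$. Choose $a$ with $\PP[|y_j|>a]=\beta$. Then
$\hat P_j([-a,a])\ge1-\epsilon-2\beta>1/2$, so both scales are at most $2a$. An
interval of length $\beta$ has empirical mass at most $\epsilon+2\beta<1/2$, so
the MAD is at least $\beta/2$. Two independent draws from $P_j$ are within $\beta$
of each other with probability at most $\epsilon^2+\beta$. Replacing $P_j$ by
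$\hat P_j$ for one draw at a time raises this to at most $\epsilon^2+3\beta<1/4$.
So fewer than $(n^2/4-n)/2<\binom{\lfloor n/2\rfloor+1}2$ pairwise distances are
at most $\beta$, and $Q_n\ge\beta$.
\end{proof}

\section{Limits of uniform robustness}
\label{sec:limits}

We first show that the shrinkage step is needed, that $1/2$ is maximal under
equivariance, and that model (\ref{eq:model}) cannot be exchanged for arbitrary
replacement of cells. The last point is a distributional form of the implosion
phenomenon described by \citet{RR}. All estimators below are positive definite.

\begin{proposition}\label{prop:limits}
\begin{enumerate}[label=(\alph*)]
\item For a correlation based estimator with deterministic penalties $\rho_n$,
we have $\epsilon^*(\tTh_{\bo S})\le(\limsup\rho_n)^{1/2}$. This is zero if
$\rho_n\to0$.
\item A scale equivariant estimator that is consistent at
$\mathcal N(\bo0,\bo I_2)$ has $\epsilon^*\le1/2$.
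\item Let an estimator be consistent at each fixed normal model, and let
$\epsilon>0$. There is a $p$ with the following property for every $C$. With
probability tending to one, a sample from $\mathcal N(\bo0,\bo I_p)$ can be changed
in at most $\epsilon n$ cells per column so that the two estimates have $D>C$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Fix $p$, take $\bo y\sim\mathcal N(\bo0,\bo I_p)$ and all
$\epsilon_j=\epsilon$, and let the coordinates of $\bo z$ equal one common
standard normal variable. Two coordinates of $\bo x$ are then identical with
probability $\epsilon^2$ and independent otherwise, with standard normal margins
in both cases. Each of the three correlations tends to $\epsilon^2$, and the
scales tend to one. By (\ref{eq:kkt}),
\begin{align*}
\lambda_p(\tTh_{\bo S}(\bo X))^{-1}\ge\bo1^\top\bo S\bo1/p-\rho_np
\ge(\epsilon^2-\rho_n)p-o_P(1).
\end{align*}
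On the clean sample, $\bo S\to\bo I_p$. If $\rho_n$ is bounded, then along any
subsequence with $\rho_n\to\rho$, (\ref{eq:kkt}) gives
$\tTh_{\bo S}(\bo Y)^{-1}\to(1+\rho)\bo I_p$ in probability. Indeed, this is
immediate for $\rho=0$, and for $\rho>0$ the solution is diagonal with probability
tending to one. As $p$ is arbitrary, no level with $\epsilon^2>\limsup\rho_n$ is
tolerated.

(b) Take $\bo y\sim\mathcal N(\bo0,\bo I_2)$, $\bo z\sim\mathcal N(\bo0,b^2\bo I_2)$
and $\epsilon_j=1/2$. Exchanging the roles of $\bo y$ and $\bo z$ shows that
$\bo X/b$ is also distributed as a contamination of $\mathcal N(\bo0,\bo I_2)$ at
level $1/2$. If this level were tolerated, the eigenvalues of $\hTh(\bo X)$ and
$\hTh(\bo X/b)=b^2\hTh(\bo X)$ would lie, with probability tending to one, in a
compact subset of $(0,\infty)$ not depending on $b$. This fails for large $b$.

(c) For $0<\theta<1$, let $P=\mathcal N(\bo0,\bo I_p-(1-\theta)\bo1\bo1^\top/p)$.
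The covariance matrix of its first $p-1$ coordinates has one eigenvalue in
$[1/p,1]$, and the others equal one. Their divergence from the standard normal law
is thus at most $(\log p)/2$. Couple them by Lemma~\ref{lem:facts}(d), add the
last coordinate, and apply a common random permutation. This couples $P$ with
$\mathcal N(\bo0,\bo I_p)$ so that each coordinate differs with probability at
most $\{\log p/(4p)\}^{1/2}+1/p$. Fix $p$ to make this smaller than $\epsilon$,
and couple the rows independently. By the law of large numbers, the budget is
respected with probability tending to one. On the changed sample,
$\lambda_1(\hTh)\to1/\theta$, and $\theta$ is arbitrary.
\end{proof}

Now we show that the first term in (\ref{eq:cond}) reflects a limit on all
estimators. Call an estimator \emph{$(d_n,r_n)$-consistent} if, for each $M$, its
spectral norm error on clean data tends to zero in probability, uniformly over
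$\log p\le\sqrt n$ and all $(d_n,r_n)$-sparse $\Si\in\cG(M)$.

\begin{theorem}\label{thm:threshold}
Let $d_n/\log n\to\infty$ and $\log d_n=o(\sqrt{\log n})$.
\begin{enumerate}[label=(\alph*)]
\item If $r_n^2\log n\ge360$ for large $n$, there is a scale equivariant,
$(d_n,r_n)$-consistent estimator with $\epsilon^*=1/2$.
\item If $r_n^2\log n\to0$, every $(d_n,r_n)$-consistent estimator has
$\epsilon^*=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply CLIME to the sample correlation matrix, with parameter
$\lambda=n^{-1/5}$. By \citet[Theorem 6]{Cai}, its spectral norm error for $\Om$
is at most $C_Md_n\lambda$ whenever $\lambda$ is at least $\|\Om\|$ times the
largest entrywise error of the input. On clean data the latter error is uniformly
$O_P(n^{-1/4})$, and $d_n\lambda\to0$. Replace the result by $\bo I_p$ if it is
not positive definite. Then rescale its rows and columns so that (\ref{eq:scale})
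holds with the MAD and $\rho=0$. On clean data the MADs are uniformly consistent
on $\cE$. We obtain a scale equivariant, $(d_n,r_n)$-consistent $\tTh$.

For large $n$ we have $\log(1/\eta)\ge(\log n)/5$. So, for each $M$,
(\ref{eq:cond}) eventually holds with $\epsilon=0$. By Theorem~\ref{thm:main}(c),
$\hTh$ is $(d_n,r_n)$-consistent. Theorem~\ref{thm:main}(b) and
Proposition~\ref{prop:limits}(b) give $\epsilon^*(\hTh)=1/2$.

(b) Fix $0<\epsilon<1/2$ and $\omega\ge1$, and write $r=r_n$. Let $p$ be the
largest even integer not exceeding $\min\{d_n,n\}$. Let $\bo C$ be the correlation
matrix of $p/2$ independent pairs with correlation $r$, and put
$\Si'=\bo C+\omega\bo1\bo1^\top/p$. Its inverse is
$\bo C^{-1}-b\bo1\bo1^\top/p$ with $0<b<1$. For large $n$, the matrix $\Si'$
belongs to $\cG(\omega+6)$ and is $(d_n,r_n)$-sparse. Also
$\lambda_1(\Si')\ge\omega$.

We will contaminate $\bo y\sim\mathcal N(\bo0,(1-\epsilon)\bo I_p)$, with all
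$\epsilon_j=\epsilon$, so that the law of $\bo x$ is within $o(1/n)$ of
$\mathcal N(\bo0,\Si')$ in total variation. Consistency at the two normal models
then gives $\lambda_p(\hTh(\bo X))^{-1}\ge\omega/2$ and
$\lambda_p(\hTh(\bo Y))^{-1}\le2$, with probability tending to one. As $\omega$ is
arbitrary, level $\epsilon$ is not tolerated.

A draw from $\mathcal N(\bo0,\Si')$ is obtained by drawing
$a\sim\mathcal N(0,\omega/p)$ and then independent normal pairs with means $a$,
unit variances and correlation $r$. Fix $|a|\le\epsilon/3$. Let $F_a$ be the
density of a pair and $f$ its marginal density. Let $q$ be $1-\epsilon$ times the
density of $y_1$. From $(w+a)^2\ge(1-\epsilon/2)w^2-2a^2/\epsilon$ we get
\begin{align}\label{eq:ratio}
\log\frac{q(w+a)}{f(w+a)}\le-\frac\epsilon2-\frac{\epsilon w^2}4+\frac{2a^2}\epsilon
\le-\frac\epsilon4(1+w^2).
\end{align}
Define the signed density
\begin{align*}
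g_a=F_a-q\otimes f-f\otimes q+q\otimes q .
\end{align*}
It has total mass $\epsilon^2$ and margins $\epsilon(f-q)$. The law of a pair in
$\bo x$ is the image of the law of the pair in $\bo z$ under a Markov kernel. This
kernel maps $g_a/\epsilon^2$ to
\begin{align*}
q\otimes q+q\otimes(f-q)+(f-q)\otimes q+g_a=F_a .
\end{align*}

It remains to bound the negative part of $g_a$. Let $t^2=6\log n$, so that
$rt\to0$. Consider a point $(w_1+a,w_2+a)$ with $|w_1|,|w_2|\le t$, and put
$w=\min_i|w_i|$, $s=\epsilon(1+w^2)/4$ and $\Lambda=F_a/(f\otimes f)$. By
(\ref{eq:ratio}),
\begin{align*}
\frac{g_a}{f\otimes f}\ge\Lambda-1+(1-e^{-s})^2=\Lambda-e^{-\psi(s)},\qquad
\psi(s)=s-\log(2-e^{-s}).
\end{align*}
The function $\psi$ is continuous and positive on $(0,\infty)$, and
$\psi(s)/s\to1$ at infinity. So $\psi(s)\ge c_0(1+w^2)$, with $c_0>0$ depending
only on $\epsilon$. On the other hand, for large $n$,
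\begin{align*}
\log\Lambda\ge\frac{2rw_1w_2-r^2(w_1^2+w_2^2)}{2(1-r^2)}
\ge-\frac{rtw+r^2t^2}{1-r^2}\ge-c_0(1+w^2).
\end{align*}
Thus $g_a\ge0$ on this square. Everywhere $g_a\ge-2f\otimes f$, so its negative
part has mass at most $8\bar\Phi(t)\le4n^{-3}$. Let $H_a$ be the positive part of
$g_a$, normalized to mass one. It is within $O(n^{-3})$ of $g_a/\epsilon^2$ in
total variation, uniformly in $|a|\le\epsilon/3$. Its image under the kernel is
therefore within $O(n^{-3})$ of $F_a$.

To generate $\bo z$, draw $a\sim\mathcal N(0,\omega/p)$. If $|a|\le\epsilon/3$,
draw the pairs of $\bo z$ independently from $H_a$, and otherwise put
$\bo z=\bo0$. The total variation distance between the law of $\bo x$ and
$\mathcal N(\bo0,\Si')$ is at most
\begin{align*}
O(pn^{-3})+2\exp\{-\epsilon^2p/(18\omega)\}=o(1/n),
\end{align*}
because $p\le n$ and $p/\log n\to\infty$.
\end{proof}

The same proofs cover $r_n=0$, where nothing is assumed about the size of the
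correlations. Consistency is then compatible with $\epsilon^*=1/2$ if
$d_n=o(\sqrt{\log n})$, and it forces $\epsilon^*=0$ if $d_n/\log n\to\infty$.

\section{Applications}
\label{sec:app}

Under the assumptions of Theorem~\ref{thm:main}(b), inequality (\ref{eq:eig})
gives $\Th/C\preceq\hTh\preceq C\Th$ on $\cE$, with $C$ depending only on
$\epsilon$, $c$ and $M$. Every squared Mahalanobis distance between two points is
then correct up to the factor $C$, in any dimension. The loss
$\tr(\Si\hTh)-\log\det(\Si\hTh)-p$, used in the simulations of \citet{OC}, is
bounded by a constant per variable.

Those authors also propose to regress the last variable on the others through the
coefficients $-\hat\theta_{jp}/\hat\theta_{pp}$. This vector has Euclidean norm at
most $\lambda_1(\hTh)/\lambda_p(\hTh)$, so it is uniformly bounded as well. It
selects the same predictors as the initial estimator.

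\section{Conclusions}
\label{sec:concl}

We have extended the breakdown theorem of \citet{OC} to a guarantee that is
uniform in dimension, sample size and penalty. The procedure has four steps:
(i) compute the robust GLASSO, (ii) bound the contamination probabilities by
(\ref{eq:u}), (iii) compute the norm bounds (\ref{eq:LK}), and (iv) shrink as in
(\ref{eq:est}). For a vanishing penalty, the uniform breakdown point rises from
zero to at least $1/2$, while the graph and the finite-sample breakdown point stay
the same.

The uniform guarantee is proved for normal clean data and independently
contaminated cells. The contribution is theoretical. The numerical constants are
very conservative, so that at moderate sample sizes $L$ and $K$ will typically
equal one, and sharper confidence bounds would be needed in practice. For $r_n=0$,
the position of the critical degree between the orders $\sqrt{\log n}$ and
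$\log n$ remains open.

\end{document}
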